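# DAGs with No Shortcuts: A Near-Cubic Lower Bound for Monotone Characterizations of Acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for learning Bayesian networks enforce acyclicity through a function that vanishes exactly on directed acyclic graphs (DAGs). The standard choices cost order $d^3$ operations on $d$ variables, although acyclicity can be tested in time $O(d^2)$. We prove that no choice of function removes this cost as long as the evaluation is monotone. Every acyclicity function composed of continuous non-decreasing binary operations needs $\Omega(d^3/\log^3 d)$ of them, and $O(d^3)$ suffice. The bound is unconditional. It also holds for cancellation-free algorithms and for monotone Boolean circuits that detect directed cycles. It follows from an average-case theorem: a penalty of size $s$ that vanishes on DAGs detects only an $O(s\log^3 d/d^3)$ fraction of the cycles of any fixed length $k\ge3$. If only cycles of unit weight need to be detected, the exponent in this theorem becomes $5/2$. Both exponents are optimal.

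## 1 Introduction

Score-based learning of a Bayesian network requires a search over DAGs. Zheng et al. [24] turned this search into a continuous problem, NOTEARS, by imposing a constraint $h(A)=0$ on a non-negative weighted adjacency matrix $A$. An optimizer for this problem evaluates $h$ or its gradient at every iteration.

Wei, Gao and Yu [20] showed that any function
$$h(A)=\sum_{p=1}^d c_p\operatorname{tr}(A^p),\qquad c_p>0, \tag{1}$$
can serve as the constraint. They observed that these functions are non-decreasing and that the property being enforced is nilpotency of $A$. They suggested looking for other ways to enforce it, and listed faster algorithms and alternative characterizations as future work.

Many alternatives have been studied. Log-determinants [3], geometric series [23] and learned coefficients [2] still require matrix products or factorizations. Power iterations for the spectral radius [13, 16] are cheaper, but only approximate. These constructions all add and multiply non-negative quantities, which ensures that different cycles cannot cancel. It is natural to ask whether some construction of this kind is both exact and substantially subcubic. This paper shows that none is.

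In Section 2, we define the model of computation and state the $\Omega(d^3/\log^3 d)$ bound. The function $h$ is specified only by its zero set. It need not be a polynomial, a trace or a function of the eigenvalues. The bound extends to systems of constraints, to gradients and to randomized evaluation.

In Section 3, we show that a cheaper penalty which vanishes on DAGs misses almost every short cycle of length at least three. For cancellation-free penalties, this makes the constrained least-squares problem return cyclic graphs on very simple data.

Section 4 gives matching algorithms. One of them uses thresholds to separate unit-weight 3-cycles from DAGs with $O(d^{5/2})$ operations and high probability.

**More on related work.** The closest lower bounds concern triangles. Razborov [19] proved a near-cubic bound for monotone Boolean circuits that detect a triangle, and Alon and Boppana [1] improved it to $\Omega(d^3/\log^3 d)$. Monotone matrix multiplication is also cubic [15, 17]. These results apply to algorithms that count triangles or multiply matrices. An acyclicity function need do neither, as the example $\mathbf 1^TA^d\mathbf 1$ shows. Conversely, a triangle detector separates 3-cycles from DAGs, so our theorem extends the bound of [1] on total size to a problem that is solvable in linear time. We know of no earlier superquadratic monotone bound for cycle detection. Jukna [10] surveys related bounds for path problems.

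Our proof borrows several tools. Tracing a pair of inputs backward through a circuit is due to Karchmer and Wigderson [12]. Circuits with arbitrary non-decreasing real gates were studied by Pudlák [18] and by Haken and Cook [8]. Discarding a few inputs to regularize all gates, and packing disjoint obstructions, are standard in the approximation method [1, 19] and in lifting [7]. The new ingredient is a budget that is spent along the backward trace (Lemmas 5 and 6). It depends on the order in which operations are performed, as does Eppstein's bound for non-adaptive shortest-path relaxations [6].

Methods that optimize over auxiliary ordering variables [14, 22] or restrict the rank [5] change the optimization problem and lie outside our model.

## 2 Characterizations of acyclicity and their cost

Let $\mathcal V=\{1,\dots,d\}$. An *adjacency matrix* is a non-negative $d\times d$ matrix $A$ with zero diagonal. Its graph has the edge $(u,v)$ when $A_{uv}>0$. In applications, $A=|W|$ or $A=W\circ W$ for a parameter matrix $W$. An *acyclicity function* is a function $h\ge0$ such that $h(A)=0$ if and only if the graph of $A$ is acyclic. Logarithms are natural.

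A *program* is a list of *nodes*, each a real function of $A$. The first $d(d-1)$ nodes are the *inputs* $A_{uv}$. Each later node $g$ is a *step* with two earlier nodes $p,q$ as its arguments. The last node is the output, and the *size* is the number of nodes. We consider two kinds of programs.

- A program is **monotone** if every step has the form $g=\varphi_g(p,q)$, where $\varphi_g:\mathbb R^2\to\mathbb R$ is non-decreasing in each argument. It is **continuous** if every $\varphi_g$ is continuous.
- A program is **cancellation-free** if all nodes are non-negative and, for each step, the truth value of $g(A)>0$ is a fixed monotone Boolean function of the truth values of $p(A)>0$ and $q(A)>0$. Such a program need only be defined, and characterize acyclicity, in a neighborhood of $A=0$.

The first kind allows constants, sums, products of non-negative numbers, minima, maxima and log-sum-exp. It also allows ReLU and sigmoid units with non-negative weights and arbitrary biases. The second kind allows steps such as $a(A)p+b(A)q$, where $a$ and $b$ are arbitrary strictly positive functions whose evaluation is free. It therefore covers normalization by positive quantities.

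Evaluating (1) by ordinary matrix products gives a program of both kinds. This includes the polynomial of [21] and truncations of the exponential series of [24]. Power iteration from a positive vector is cancellation-free. So is Gaussian elimination for the log-determinant of [3]. With $A^{(0)}=A$, it computes
$$A^{(m)}_{ij}=A^{(m-1)}_{ij}+\frac{A^{(m-1)}_{im}A^{(m-1)}_{mj}}{1-A^{(m-1)}_{mm}}\quad(i,j>m),\qquad -\log\det(I-A)=-\sum_{m=1}^d\log\bigl(1-A^{(m-1)}_{mm}\bigr).$$

The main result follows. All proofs are in Appendix A.

**Theorem 1.** *Every continuous monotone program and every cancellation-free program that computes an acyclicity function has size $\Omega(d^3/\log^3d)$. The same bound holds for monotone Boolean circuits that decide whether a directed graph has a cycle.*

The spectral radius, the distance to the set of DAGs and the weight of a minimum feedback arc set are acyclicity functions. So is any approximation to one of them within a finite multiplicative factor. Theorem 1 applies to all of these.

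The second kind of program reduces to the first.

**Lemma 1.** *For every cancellation-free program there is a continuous monotone program of the same size whose nodes are non-negative and have the same zeros on the original domain. Whether a node of the new program vanishes depends only on the graph of $A$.*

Three natural relaxations of the task do not help. The second is motivated by [20, Lemma 4], which characterizes acyclicity by $A\circ\nabla h(A)=0$.

**Corollary 2.** *The bound $\Omega(d^3/\log^3 d)$ also holds for:*

1. *a program of either kind in Theorem 1 that computes several non-negative functions whose common zeros are exactly the DAGs;*
2. *a program of either kind that computes a non-negative matrix $G(A)$ with $A\circ G(A)=0$ exactly on DAGs;*
3. *the maximum size of a random continuous monotone program that, for each fixed $A$, outputs zero with probability at least $4/5$ if $A$ is acyclic, and a positive number with probability at least $4/5$ otherwise.*

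## 3 Analysis of subcubic penalties

We test a program on two families of graphs. For the first, let $\mu$ be the uniform measure on $\mathcal Y=\{1,\dots,d\}^{\mathcal V}$. A point $y\in\mathcal Y$ assigns a *level* $y_v$ to each vertex. It defines a DAG with 0/1 adjacency matrix $D_y$, where
$$(D_y)_{uv}=1\iff y_u<y_v.$$

For the second, a *$k$-cycle* is a sequence $C=(v_1,\dots,v_k)$ of distinct vertices, with edges $(v_i,v_{i+1})$ and indices modulo $k$. We also write $C$ for its vertex set and its 0/1 adjacency matrix. The predecessor and successor of $v\in C$ are $v^-$ and $v^+$. Probabilities over $C$ refer to a uniformly random sequence.

### 3.1 Most short cycles go undetected

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $3\le k\le d$, and let $h$ be the output of a monotone program of size $s$. Suppose that $h(D_y)=0$ for at least half of all $y$.*

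*(a) If the program is continuous, then*
$$\Pr_C\bigl[h(\eta C)>0\text{ for all }\eta>0\bigr]\le c\,k^9\,s\left(\frac{\log d}{d}\right)^{3}.$$

*(b) Whether or not it is continuous,*
$$\Pr_C\bigl[h(C)>0\bigr]\le c\,k^9\,s\left(\frac{\log d}{d}\right)^{5/2}.$$

By Lemma 1, a cancellation-free program that misses a cycle misses it for all choices of weights. This has a direct consequence for the constrained problem studied in [20].

**Corollary 4.** *Let $h$ be computed on all adjacency matrices by a cancellation-free program of size $s$, and let $h$ vanish on DAGs. For all but an $O(s\log^3d/d^3)$ fraction of the triples $T\subseteq\mathcal V$, the following holds. If $X$ is centered with unit variances, correlation $1/2$ within $T$ and no other correlations, then every solution of*
$$\min_{W:\ \operatorname{diag}W=0}\ \mathbb E\|X-W^TX\|^2\quad\text{s.t.}\quad h(|W|)\le0$$
*contains a cycle.*

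To prove Theorem 3, we fix a detected cycle and walk from the output toward the inputs. We carry along a DAG on which the current node is smaller than it is on the cycle. The walk must end at an edge of the cycle that the DAG lacks. We try to prevent this by changing the DAG so that it contains the cycle edges relevant to the current node.

For fixed $k$, in case (a), each change uses up $O(\log d)$ of the $d$ levels on average. The program must therefore force about $d/\log d$ changes for a typical cycle. One step can force a change for only an $O(\log^2d/d^2)$ fraction of the cycles, which gives the bound.

In the rest of this section we work under the hypotheses of Theorem 3, assume $d\ge8k$ and $s\le d^3$, and set
$$L=6k\log d,\qquad M=\frac d{4k}\ge2.$$

### 3.2 Sets of DAGs associated with a node

A *cylinder* is a subset of $\mathcal Y$ obtained by fixing at most $k$ coordinates, possibly none. A nonempty set $Y\subseteq\mathcal Y$ is *thick* if every nonempty intersection of $Y$ with a cylinder has measure at least $e^{-L}$.

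**Lemma 2.** *There are $\eta\in(0,1]$, with $\eta=1$ in case (b), and $U\subseteq\mathcal Y$ with $\mu(U)\ge3/4$, such that the sets*
$$Y_g(C)=\{y\in U:\ g(D_y)<g(\eta C)\}$$
*have the following properties.*

1. *If $g$ is a step with arguments $p,q$, then $Y_g(C)\subseteq Y_p(C)\cup Y_q(C)$.*
2. *If $g$ is the input $A_{uv}$ and $y\in Y_g(C)$, then $(u,v)$ is an edge of $C$ and $y_u\ge y_v$.*
3. *Every nonempty $Y_g(C)$ is thick.*
4. *For fixed $g$, the sets $Y_g(C)$ are totally ordered by inclusion. In case (a), all the nonempty ones are equal.*

A level $t$ is *available* to a vertex $v$ in $Y$ if $y_v=t$ for some $y\in Y$. Let $m_v(Y)$ be the number of levels that are not available.

**Lemma 3.** *If $\mu(Y)\ge e^{-L}$, then $\sum_{v\in\mathcal V}m_v(Y)\le Ld$.*

### 3.3 Witnesses and their margins

The *margin* of a level $t$ is $\min\{t,\,d+1-t\}$. It measures the room left for placing other vertices above and below $t$. Given a cycle $C$ and a set $S\subseteq C$ with $|S|\le2$, we say that $y$ is a *$\rho$-witness for $S$* in the following cases.

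- $S=\emptyset$: always.
- $S=\{v\}$: the levels of all vertices of $C$ have margin at least $\rho$, and $y_{v^-}<y_v<y_{v^+}$.
- $|S|=2$: the levels of both vertices of $S$ have margin at least $\rho$, and if an edge of $C$ joins them, then $y$ increases strictly along it.

A $\rho$-witness for $\{v\}$ is also a $\rho$-witness for every pair in $C$ that contains $v$.

The next lemma assigns to each node a small set of vertices, its *anchors*. Cycles that avoid the anchors have witnesses of large margin.

**Lemma 4.** *Each node $g$ has a set $H_g\subseteq\mathcal V$, independent of $C$, with $|H_g|\le16kL$ and the following property. If $Y_g(C)\neq\emptyset$ and $C\cap H_g=\emptyset$, then for every $v\in C$ the set $Y_g(C)$ contains an $M$-witness for $\{v\}$. For the input $A_{uv}$ we may, and do, take $H_g=\{u,v\}$.*

Passing from a witness for a pair to a witness for one of its vertices costs margin. The central estimate is that this cost is small on average. Put
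$$\Lambda=4kL\ \text{ in case (a)},\qquad \Lambda=5\sqrt{kLd}\ \text{ in case (b)}.$$

**Lemma 5.** *For each node $g$ and each two-element set $S\subseteq\mathcal V$, there is a function $\lambda_{g,S}(C)\ge0$ on the cycles containing $S$ such that:*

1. *$\mathbb E[\lambda_{g,S}(C)\mid S\subseteq C]\le\Lambda$.*
2. *If $Y_g(C)$ contains a $\rho$-witness for $S$ and $\rho'=\rho-\lambda_{g,S}(C)\ge1$, then for each $v\in S$ it contains a $\rho'$-witness for $\{v\}$.*

For a step $g$ with arguments $p,q$, let $K_g=H_g\cup H_p\cup H_q$ and define
$$\ell_g(C)=\sum_{S\subseteq K_g\cap C,\ |S|=2}\bigl(\lambda_{p,S}(C)+\lambda_{q,S}(C)\bigr),\qquad \ell(C)=\sum_{\text{steps }g}\ell_g(C).$$

**Lemma 6.** *If $h(\eta C)>0$, then at least one of the following holds:*

- *(E1) $C$ meets the anchor set $H_h$ of the output;*
- *(E2) $|C\cap K_g|\ge3$ for some step $g$;*
- *(E3) $\ell(C)>M/2$.*

Theorem 3 follows by bounding the probabilities of these three events.

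## 4 Algorithms

### 4.1 Matching the cubic bound

Standard formulas show that Theorems 1 and 3(a) are tight up to the factor $\log^3d$. For Theorem 3(a), this holds for each fixed $k$ over the whole range from quadratic to cubic size.

**Proposition 5.** *The acyclicity function $\mathbf 1^TA^d\mathbf 1$ has a program of size $O(d^3)$. For $1\le r\le d$, the function $\sum_{v\le r}(A^k)_{vv}$ has a program of size $O(krd^2)$. It vanishes on DAGs and is positive, at all positive weights, on at least a fraction $r/d$ of the $k$-cycles. Both programs use only sums and products.*

### 4.2 Detecting strong cycles with thresholds

The smaller exponent in Theorem 3(b) is also optimal. The following program gives the vertices random labels. A vertex stays active only while it receives, along a walk of length three, a label at least as large as its own from an active vertex.

**Algorithm 1** (peeling with random labels)

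1. Draw a uniformly random permutation $\pi$ of $\{1,\dots,d\}$. Set $z_v=1$ for all $v$.
2. Repeat $R=\lceil4\sqrt d\,\rceil$ times:
   - Set $x_v=\pi(v)z_v$ for all $v$.
   - Three times, update $x_v\leftarrow\max_u A_{uv}x_u$ simultaneously for all $v$.
   - Set $z_v=\min\{1,\max\{0,\,x_v-\pi(v)+1\}\}$ for all $v$.
3. Return $h_\pi(A)=\sum_vz_v$.

**Proposition 6.** *For every $\pi$, Algorithm 1 is a continuous monotone program of size $O(d^{5/2})$. Its output is positive whenever $A$ contains a 3-cycle with unit weights. For every acyclic $A$ with entries in $[0,1]$, we have $\Pr_\pi[h_\pi(A)>0]\le2^{-R}$. In particular, some fixed $\pi$ satisfies the hypothesis of Theorem 3 and has $h_\pi(C)>0$ for all 3-cycles $C$.*

This program is not an exact characterization, since it misses weak cycles and can be positive on a DAG.

## 5 Conclusion and future work

Among continuous monotone programs and cancellation-free programs, the cost of characterizing acyclicity is $d^3$ up to a factor $\log^3d$. Changing the coefficients in (1), enforcing nilpotency differently, or training a network with non-negative weights cannot lower the exponent. An exact penalty with a smaller exponent must use something outside these models. Subtraction is one option, since repeated squaring with fast matrix multiplication [4] tests nilpotency in $O(d^{2.38})$ operations. Data-dependent branching, as in topological sorting [11], is another.

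Three questions remain open here. First, we do not know whether the logarithms can be removed. Doing so in Theorem 3(a) would improve the triangle bound of [1]. Second, for exact programs with discontinuous monotone steps, our results leave the exponent between $5/2$ and $3$. Third, our test DAGs are dense, so the proof does not address penalties that need only vanish on sparse DAGs.

## Broader impact

This work is theoretical. Its practical message is that an inexpensive monotone penalty should not be treated as a certificate of acyclicity unless its guarantees are known. A graph learned with such a penalty should be checked by topological sorting before it is interpreted causally.

## A Proofs

### A.1 Proofs for Section 2

Theorem 1 and Corollary 2 use Theorem 3, which is proved independently in Appendix A.2.

#### A.1.1 Proof of Lemma 1

This is the usual correspondence between non-negative arithmetic and Boolean operations (compare [10, Lemma 7]). The monotone Boolean functions of two variables are the two constants, the two projections, OR and AND. Replace each step accordingly by $0$, $1$, $p$, $q$, $p+q$ or $\max\{p,0\}\max\{q,0\}$.

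By induction, each new node is non-negative, and on the original domain it is positive exactly when the old node is. Its positivity is a Boolean function of the truth values of $A_{uv}>0$. ∎

#### A.1.2 Proof of Theorem 1

Suppose that a continuous monotone program of size $s$ computes an acyclicity function. Then $h(D_y)=0$ for all $y$, and $h(\eta C)>0$ for all 3-cycles $C$ and all $\eta>0$. Theorem 3(a) gives $1\le c\,3^9s(\log d/d)^3$.

For a cancellation-free program, apply Lemma 1. Every graph occurs in every neighborhood of $A=0$, so the new program computes an acyclicity function on all adjacency matrices.

For a monotone Boolean circuit, replace OR by $\max$ and AND by $\min$. This gives a continuous monotone program for an acyclicity function. The $d(d-1)$ inputs are of lower order than the bound, so it holds for the number of gates as well. ∎

#### A.1.3 Proof of Corollary 2

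For part 1, add the functions. For part 2, compute $\sum_{u\ne v}A_{uv}G_{uv}(A)$. In both cases we obtain an acyclicity function and increase the size by at most a constant factor.

For part 3, fix a 3-cycle $C$. By monotonicity, the events $\{h(\eta C)>0\}$ decrease as $\eta\downarrow0$. Hence, with probability at least $4/5$, we have $h(\eta C)>0$ for all $\eta>0$. By Markov's inequality, the probability that this fails for more than half of the 3-cycles is at most $2/5$. Likewise, the probability that $h(D_y)\ne0$ for more than half of all $y$ is at most $2/5$. Some realization avoids both failures, and Theorem 3(a) gives the bound for it. ∎

### A.2 Proofs for Section 3

#### A.2.1 Proof of Lemma 2

For a given $\eta$, write $Y^0_g(C)=\{y\in\mathcal Y:g(D_y)<g(\eta C)\}$. For fixed $g$, these are sublevel sets of the single function $y\mapsto g(D_y)$, so they are nested.

In case (a), $g(\eta C)\to g(0)$ as $\eta\downarrow0$. There are finitely many triples $(g,C,y)$, so we can choose $\eta\in(0,1]$ such that
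$$g(D_y)>g(0)\ \Longrightarrow\ g(D_y)>g(\eta C)$$
for all of them. Monotonicity gives $g(D_y)\ge g(0)$ and $g(\eta C)\ge g(0)$. Therefore $Y_g^0(C)$ equals $\{y:g(D_y)=g(0)\}$ if $g(\eta C)>g(0)$, and is empty otherwise. This proves property 4 for any choice of $U$.

If $p(D_y)\ge p(\eta C)$ and $q(D_y)\ge q(\eta C)$, then $g(D_y)\ge g(\eta C)$. This proves property 1. Since $\eta\le1$, the inequality $(D_y)_{uv}<\eta C_{uv}$ forces $C_{uv}=1$ and $(D_y)_{uv}=0$. This proves property 2.

To obtain property 3, start with $U=\mathcal Y$. As long as some set $Y_g^0(C)\cap Z\cap U$, with $Z$ a cylinder, is nonempty and has measure less than $e^{-L}$, delete it from $U$. Each triple $(g,C,Z)$ is used at most once, because its intersection stays empty afterward. The number of triples is at most
$$s\,d^k(d^2+1)^k\le d^{4k+3}.$$
The total measure deleted is thus at most $d^{4k+3}d^{-6k}\le1/4$. When the process stops, property 3 holds. ∎

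#### A.2.2 Proof of Lemma 3

The set $Y$ is contained in the product of its coordinate projections. Hence
$$e^{-L}\le\mu(Y)\le\prod_v\Bigl(1-\frac{m_v(Y)}d\Bigr)\le\exp\Bigl(-\frac1d\sum_vm_v(Y)\Bigr).\qquad∎$$

#### A.2.3 Proof of Lemma 4

For the input $A_{uv}$, Lemma 2(2) shows that $Y_g(C)\ne\emptyset$ implies $\{u,v\}\subseteq C$. The property is then vacuous. For a step whose sets $Y_g(C)$ are all empty, take $H_g=\emptyset$. Otherwise, let $Y$ be the smallest nonempty set among the $Y_g(C)$. It has measure at least $e^{-L}$.

Fix $C$ and $v\in C$. We claim that a uniform $y$ is an $M$-witness for $\{v\}$ with probability at least $1/16$. At most $2M=d/(2k)$ levels have margin less than $M$. So with probability at least $1/2$, the levels of all $k$ vertices have margin at least $M$. Given this event, $y_{v^-},y_v,y_{v^+}$ are independent and uniform on $n\ge5d/6\ge20$ levels. They are strictly increasing with probability $(n-1)(n-2)/(6n^2)\ge1/8$. This proves the claim.

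Call a cycle *blocked* if, for one of its vertices $v$, the set $Y$ contains no $M$-witness for $\{v\}$. Take a maximal family of vertex-disjoint blocked cycles, and let $r$ be its size. The corresponding witness events depend on disjoint sets of coordinates, so they are independent. The set $Y$ avoids all of them. Thus
$$e^{-L}\le(15/16)^r\le e^{-r/16},$$
and $r\le16L$.

Let $H_g$ be the union of the cycles in the family. By maximality, a cycle disjoint from $H_g$ is not blocked. Every nonempty $Y_g(C)$ contains $Y$, so the lemma follows. ∎

#### A.2.4 Proof of Lemma 5

Condition on the positions that the two vertices of $S$ occupy in the sequence $C$. List the other vertices in order of position as $w_1,\dots,w_{k-2}$. They form a uniformly random sequence of distinct vertices of $\mathcal V\setminus S$. Under this conditioning, whether a point is a $\rho$-witness for $S$ does not depend on the $w_i$. It suffices to construct $\lambda_{g,S}$ and bound its mean for each choice of positions.

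**Claim.** *Let $Y$ be thick and let $y^*\in Y$ be a $\sigma$-witness for $S$, with $Y$, $y^*$ and $\sigma$ chosen independently of the $w_i$. There is a function $\xi(w_1,\dots,w_{k-2})\ge0$ with $\mathbb E\xi\le4kL$ such that, whenever $\sigma-\xi\ge1$, the set $Y$ contains a $(\sigma-\xi)$-witness for $\{v\}$ for each $v\in S$.*

Fix $v\in S$. Let $Y^{(0)}$ consist of the points of $Y$ that agree with $y^*$ on $S$. For $i=1,\dots,k-2$, choose a level $t_i$ available to $w_i$ in $Y^{(i-1)}$ as follows.

- If $w_i=v^-$, take the largest available level below $y^*_v$.
- Otherwise, take the smallest available level above $y_v^*$.
- If the requested level does not exist, take the smallest available level.

Put $Y^{(i)}=\{y\in Y^{(i-1)}:y_{w_i}=t_i\}$ and $n_{v,i}=m_{w_i}(Y^{(i-1)})$.

The set $Y^{(i-1)}$ is determined by $w_1,\dots,w_{i-1}$. It is a nonempty intersection of $Y$ with a cylinder, so it has measure at least $e^{-L}$. Given the earlier vertices, $w_i$ is uniform on at least $d-k\ge d/2$ vertices. Lemma 3 therefore gives $\mathbb E\,n_{v,i}\le2L$.

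Carry out this construction separately for the two vertices $v\in S$, and define
$$\xi=1+\sum_{v\in S}\sum_{i=1}^{k-2}n_{v,i}.$$
Then $\mathbb E\xi\le1+4(k-2)L\le4kL$.

Suppose that $\sigma-\xi\ge1$. The margin of $y_v^*$ is then at least $n_{v,i}+2$. Hence the $n_{v,i}+1$ integers immediately above $y_v^*$ are all levels, and at least one of them is available to $w_i$. The same holds below $y_v^*$. So the requested level always exists, and $|t_i-y_v^*|\le n_{v,i}+1\le\xi$.

Take any $y\in Y^{(k-2)}$. The levels of all vertices of $C$ have margin at least $\sigma-\xi$. A neighbor of $v$ outside $S$ lies on the correct side of $y_v$ by construction. A neighbor inside $S$ does so because $y^*$ is a witness for $S$. This proves the claim.

**Case (a).** All nonempty sets $Y_g(C)$ equal one thick set $Y$. If there is no such set, or if it contains no witness for $S$, put $\lambda_{g,S}=0$. Otherwise, choose a $\sigma$-witness $y^*\in Y$ for $S$ with $\sigma$ as large as possible. This choice does not depend on the $w_i$. Put $\lambda_{g,S}=\xi$.

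If $Y_g(C)$ contains a $\rho$-witness for $S$, then $Y_g(C)=Y$ and $\rho\le\sigma$. Both conclusions follow from the claim.

**Case (b).** Let $\Delta=\sqrt{kLd}$. For each integer $1\le j\le d/\Delta$, let $Y_j$ be the smallest member of the nested family $\{Y_g(C'):C'\text{ a }k\text{-cycle}\}$ that contains a $j\Delta$-witness for $S$, and fix such a witness. These choices do not depend on the $w_i$. Let $\xi_j$ be the function given by the claim, with $\xi_j=0$ if $Y_j$ does not exist. Put
$$\lambda_{g,S}=\Delta+\sum_j\xi_j.$$
Its mean is at most $\Delta+4kLd/\Delta=5\sqrt{kLd}$.

Suppose that $Y_g(C)$ contains a $\rho$-witness for $S$ and that $\rho'=\rho-\lambda_{g,S}(C)\ge1$. Then $\Delta<\rho\le d$, so $j=\lfloor\rho/\Delta\rfloor$ is in the range above. The set $Y_j$ exists and is contained in $Y_g(C)$. Moreover, $j\Delta-\xi_j\ge\rho'\ge1$. The claim supplies the required witnesses in $Y_j$. ∎

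#### A.2.5 Proof of Lemma 6

Suppose that $h(\eta C)>0$ and that none of (E1)–(E3) holds. Call a node $g$ *$\rho$-safe* if $Y_g(C)$ contains a $\rho$-witness for $C\cap H_g$.

The set $Y_h(C)$ contains $U\cap\{y:h(D_y)=0\}$, which has measure at least $1/4$. Since $C\cap H_h=\emptyset$, the output is $M$-safe.

Now let $g$ be a $\rho$-safe step, with $\rho\le M$ and $\rho-\ell_g(C)\ge1$. We show that one of its arguments is $(\rho-\ell_g(C))$-safe. Put $S=C\cap K_g$, so that $|S|\le2$.

First, $Y_g(C)$ contains a $\rho$-witness $y$ for $S$. There are three cases.

- If $C\cap H_g=S$, this is the definition of safety.
- If $C\cap H_g=\emptyset$ and $S\ne\emptyset$, Lemma 4 gives an $M$-witness for $\{v\}$ with $v\in S$. It is a $\rho$-witness for $S$.
- If $C\cap H_g=\{v\}$ and $|S|=2$, the $\rho$-witness for $\{v\}$ is one for $S$.

By Lemma 2(1), $y\in Y_{g'}(C)$ for some argument $g'$ of $g$. Put $S'=C\cap H_{g'}\subseteq S$. If $S'=\emptyset$ or $S'=S$, then $y$ shows that $g'$ is $\rho$-safe. Otherwise $|S|=2$ and $S'=\{v\}$ for some $v\in S$. Since $\lambda_{g',S}(C)\le\ell_g(C)$, Lemma 5 shows that $g'$ is $(\rho-\ell_g(C))$-safe.

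Apply this argument repeatedly, starting from the output with $\rho=M$. Each move goes to an earlier node, so no step is visited twice. The total decrease in $\rho$ is therefore at most $\ell(C)\le M/2$. As $M/2\ge1$, the condition $\rho-\ell_g(C)\ge1$ holds at every move.

The walk ends at a safe input $g=A_{uv}$. By Lemma 2(2), $(u,v)$ is an edge of $C$ and every $y\in Y_g(C)$ has $y_u\ge y_v$. But $C\cap H_g=\{u,v\}$, so safety gives a point of $Y_g(C)$ with $y_u<y_v$. This is a contradiction. ∎

#### A.2.6 Proof of Theorem 3

Recall that $s\ge d(d-1)\ge d^2/2$. If $d<8k$ or $s>d^3$, both right-hand sides are at least $1$ for $c\ge1$. Otherwise Lemmas 2–6 apply. In either case of the theorem, it suffices to bound $\Pr_C[h(\eta C)>0]$ for the $\eta$ of Lemma 2.

Put $b=48k^2L=288k^3\log d$. Then $k|K_g|\le b$ for every step $g$, and $k|H_h|\le b$. A fixed set of $j$ vertices lies in $C$ with probability at most $(k/d)^j$. Union bounds give
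$$\Pr[\text{E1}]\le\frac bd\le\frac{2sb}{d^3},\qquad \Pr[\text{E2}]\le\frac{sb^3}{d^3}.$$
By Lemma 5(1),
$$\mathbb E\,\ell(C)\le\sum_{\text{steps }g}\binom{|K_g|}2\Bigl(\frac kd\Bigr)^2\,2\Lambda\le\frac{sb^2\Lambda}{d^2}.$$
Since $M/2=d/(8k)$, Markov's inequality gives $\Pr[\text{E3}]\le8ksb^2\Lambda/d^3$. Lemma 6 now yields
$$\Pr_C[h(\eta C)>0]\le\frac s{d^3}\bigl(2b+b^3+8kb^2\Lambda\bigr).$$

In case (a), $\Lambda=24k^2\log d$, and the bracket is $O(k^9\log^3d)$. In case (b), $\Lambda=5k\sqrt{6d\log d}$, and the bracket is $O(k^9d^{1/2}\log^{5/2}d)$. ∎

#### A.2.7 Proof of Corollary 4

By Lemma 1 and Theorem 3(a), all but an $O(s\log^3d/d^3)$ fraction of the triples $T$ carry a 3-cycle $C$ with $h(C/2)=0$. For such a triple, $W=C/2$ is feasible. Its score is $d-3+3\cdot\frac34=d-3+\frac{27}{12}$.

For an acyclic $W$, choose a topological order. The loss of each variable is at least its residual variance after linear regression on all its predecessors. These residual variances are $1$, $\frac34$ and $\frac23$ on $T$, and $1$ elsewhere. Every acyclic $W$ therefore has score at least $d-3+\frac{29}{12}$ and is not optimal. ∎

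### A.3 Proofs for Section 4

#### A.3.1 Proof of Proposition 5

The quantity $\mathbf 1^TA^d\mathbf 1$ is the total weight of the walks with $d$ edges. Such a walk exists exactly when the graph has a cycle. The quantity is computed by $d$ matrix–vector products.

Each $(A^k)_{vv}$ is computed by $k$ matrix–vector products. It vanishes on DAGs and is positive on every $k$-cycle through $v$. Finally, $\Pr_C[v_1\le r]=r/d$. ∎

#### A.3.2 Proof of Proposition 6

For fixed $\pi$, each round consists of $O(d^2)$ continuous non-decreasing operations.

Suppose that $v$ lies on a unit-weight 3-cycle and that $z_v=1$ at the start of a round. After the three updates, $x_v\ge\pi(v)$, so $z_v=1$ again. Hence the output is positive.

Now let $A$ be acyclic with entries at most $1$, and fix a topological order. Suppose that $z_v>0$ at the end of a round. Then some vertex $u$, with $z_u>0$ at the start of that round, has a walk of length three to $v$ and satisfies $\pi(u)>\pi(v)-1$. Acyclicity implies that $u$ strictly precedes $v$, and therefore $\pi(u)>\pi(v)$.

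A positive output thus yields a decreasing subsequence of length at least $R$ in the labels, read in topological order. By the standard first-moment bound (see [9]), this has probability at most
$$\binom dR\frac1{R!}\le\Bigl(\frac{e^2d}{R^2}\Bigr)^R\le2^{-R}.$$
Taking $A=D_y$ and averaging over $y$ gives a fixed $\pi$ with $h_\pi(D_y)=0$ for at least half of all $y$. ∎
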